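# The Phase Transition of Shuffled Regression for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In shuffled regression, $Y=\Pi^\natural XB^\natural+\sigma W$, the chance of recovering the whole permutation rises abruptly with the signal-to-noise ratio. Zhang and Li predicted the location of this transition for random designs with a branching random walk heuristic. We prove a closed-form formula for the location that holds for every fixed design, every known $B^\natural$, and every log-concave noise density. We also determine exactly when the transition is sharp. The proof rests on an inequality for arbitrary distributions: the union bound over swaps of two rows is always tight up to an absolute constant.

For Gaussian noise, under a mild spreading condition, we also find the success probability inside the transition. It is given by a determinant formula while a spectral radius is below one, and it vanishes once the radius exceeds one. For the isotropic model with $n$ rows and $m$ responses, swaps trigger the transition when $m$ is below $2(\log n)^2/\log\log n$, and the branching random walk triggers it above that value. Finally, for designs of small leverage with a small fraction of permuted rows, a polynomial-time algorithm attains the same threshold without knowing $B^\natural$.

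## 1 Introduction

This paper concerns the model
$$Y=\Pi^\natural XB^\natural+\sigma W. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ is a known design, $B^\natural\in\mathbb R^{p\times m}$ is the signal, and $\Pi^\natural$ is an unknown permutation matrix. The rows of $W$ are independent with a known common density. Write $\theta_i=B^{\natural\top}X_i$ for the noiseless responses. The goal is to recover all of $\Pi^\natural$. The signal is known in the *oracle* case and unknown in the *non-oracle* case.

Zhang and Li (2023) sought closed-form critical points for this problem. The obstacle is that the edge weights of the underlying assignment problem are densely correlated. Their heuristic treats the weights as independent, while the known rigorous thresholds average over particular random designs. Neither locates the transition for the design actually at hand.

We show that this location always has a closed form. For standard Gaussian noise, the critical noise level solves
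$$\sum_{i<j}\exp\Big(-\frac{\|\theta_i-\theta_j\|^2}{4\sigma_*^2}\Big)=1. \tag{2}$$
The points $\theta_i$ may be clustered, anisotropic, or spread over many scales. Recovery below $\sigma_*$ follows from a union bound. The main point is the converse: no arrangement of the points can correlate the errors enough to move the threshold.

### 1.1 Related work

**Random designs.** Cullina, Mittal and Kiyavash (2018) found the exact recovery threshold for discrete databases with i.i.d. features. The Gaussian case was treated by Dai, Cullina and Kiyavash (2019), Kunisky and Niles-Weed (2022), and Wang, Wu, Xu and Yolou (2022). Schwengber and Oliveira (2024) obtain error rates for more general distributions. Lufkin, Wu and Xu (2024) settle the non-oracle case for Gaussian designs with $m=1$ and $p=o(n)$.

**Fixed instances.** Collier and Dalalyan (2016) determine, up to constants, the minimum separation that guarantees recovery for the worst configuration. The closest result we know is due to Shahi, Tuninetti and Devroye (2018). They match long i.i.d. strings to a growing list of sources and obtain an asymptotic criterion of the same shape as (2), with Chernoff exponents. The idea of bounding long cycles by swaps appears there and in Cullina et al. Our converse needs no product structure and holds for every $n$ with absolute constants.

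**Branching random walks.** For independent weights, the branching random walk (BRW) criterion is due to Semerjian, Sicuro and Zdeborová (2020). It was proved by Ding, Wu, Xu and Yang (2021). Those results concern recovery of all but $o(n)$ rows, as does the all-or-nothing result of Wee, Yang, Fan and Mao (2026).

### 1.2 Our contributions

- **A universal inequality (Theorem 1).** For arbitrary distributions, the optimal error probability is at least $\lambda/(\lambda+8\sqrt\lambda+5)$, where $\lambda$ is the expected number of improving swaps.
- **The threshold for every design (Theorem 2).** Formula (2) and its analogue for log-concave noise give the threshold whenever a sharp threshold exists. Message passing attains it (Proposition 1).
- **The law inside the transition (Theorem 3).** We obtain a determinant formula and the correct BRW criterion for correlated weights. Corollary 2 identifies when that criterion decides the threshold.
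- **The non-oracle case (Theorem 4).** Under deterministic leverage conditions, a sequence of linear programs attains (2).

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm i=\sqrt{-1}$. The signal-to-noise ratio is $\mathsf{snr}=\|B^\natural\|_F^2/(m\sigma^2)$. In limits, all parameters and distributions may depend on $n$. Cited tools are stated as Facts 1–5 in Appendix D.

## 2 Permutation Recovery for Arbitrary Distributions

Let $P_1,\dots,P_n$ be any distributions, with densities $p_j$ relative to a common measure. We observe independent $Y_i\sim P_{\pi^\natural(i)}$. In the oracle case, $P_j$ is the law of $\theta_j+\sigma W_1$.

Let $S$ be the success probability of maximum likelihood with uniformly random tie-breaking. It does not depend on $\pi^\natural$. It is optimal under the uniform prior, and hence minimax. We take $\pi^\natural$ to be the identity.

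The *gain* of the edge $(i,j)$ is
$$G_{ij}=\log\frac{p_j(Y_i)}{p_i(Y_i)}\in[-\infty,\infty).$$
A *cycle* $\gamma$ is a cyclically ordered list of $|\gamma|\ge2$ distinct indices, and $G(\gamma)$ is the sum of the gains of its edges. A *swap* is a cycle of length two. The truth is the unique maximizer exactly when every cycle has negative gain. Put
$$q(\gamma)=\mathbb P(G(\gamma)>0)+\tfrac12\mathbb P(G(\gamma)=0),$$
and write $q_{ij}$ for its value on a swap.

Let $K$ have zero diagonal and off-diagonal entries $K_{ij}=\int\sqrt{p_ip_j}$. The analysis uses three numbers:
$$\lambda=\sum_{i<j}q_{ij},\qquad \Omega=\sum_{i<j}K_{ij}^2,\qquad \rho=\|K\|\le\sqrt{2\Omega}.$$

### 2.1 Construction of a Hermitian matrix

For real $t$, let $\phi_j^t=p_j^{1/2+\mathrm it}$, with value zero where $p_j=0$. Let $K(t)$ have zero diagonal and off-diagonal entries
$$K(t)_{ij}=\int\overline{\phi_i^t}\,\phi_j^t=\mathbb E\,e^{(1/2+\mathrm it)G_{ij}}.$$
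Then $I+K(t)$ is the Gram matrix of the unit vectors $\phi_j^t$. Since $|K(t)_{ij}|\le K_{ij}$, we have $\|K(t)\|\le\rho$.

Let $\tau$ be an independent Cauchy variable of scale $1/2$. Its characteristic function is $e^{-|x|/2}$, so
$$\min(1,e^x)=\mathbb E\,e^{(1/2+\mathrm i\tau)x}. \tag{3}$$
Such representations of a single error probability are classical in communications. The Gaussian case is the formula of Craig (1991). Here we exploit the Gram structure, which ties all the pairs together.

**Lemma 1.**

(a) *For every cycle $\gamma$ with reversal $\gamma^{-1}$,*
$$q(\gamma)+q(\gamma^{-1})=\mathbb E\min(1,e^{G(\gamma)})=\mathbb E\prod_{(i,j)\in\gamma}K(\tau)_{ij}.$$
*In particular, $2q_{ij}=\mathbb E|K(\tau)_{ij}|^2$ and $4\lambda=\mathbb E\|K(\tau)\|_F^2$.*

(b) *For $k\ge2$,*
$$\sum_{|\gamma|=k}q(\gamma)\le\frac1{2k}\mathbb E\operatorname{tr}K(\tau)^k\le\frac2k\rho^{k-2}\lambda.$$

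(c) *For $i\ne j$,*
$$\frac{K_{ij}^2}{90\log(e/K_{ij})}\le q_{ij}\le\frac{K_{ij}^2}2 .$$

*Proof.* (a) Suppose $Y_i$ is drawn from $P_j$ for each $(i,j)\in\gamma$. Then $-G(\gamma)$ has the law that $G(\gamma^{-1})$ has under the truth. A change of measure therefore gives
$$q(\gamma^{-1})=\mathbb E[e^{G(\gamma)};G(\gamma)<0]+\tfrac12\mathbb P(G(\gamma)=0).$$
This proves the first equality. The second follows from (3) and independence.

(b) The trace is a sum over closed walks. Each term has nonnegative expectation, by (3) applied to a sum of independent copies of the gains. Keeping only walks with distinct vertices and using (a) gives the first inequality. The second follows from $\operatorname{tr}K(t)^k\le\rho^{k-2}\|K(t)\|_F^2$.

(c) The upper bound follows from (a). For the lower bound, assume $K_{ij}>0$. Let $\nu$ be the image of the measure $\sqrt{p_ip_j}$ under $\log(p_j/p_i)$. It has mass $K_{ij}$, and
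$$2q_{ij}=\iint e^{-|x-y|/2}\,\nu(dx)\,\nu(dy).$$
Since $\int e^{\pm x/2}d\nu\le1$, at least half of the mass lies in $[-R,R]$ for $R=2\log(4/K_{ij})$. Split this interval into $\lceil R\rceil\le4\log(e/K_{ij})$ pieces of length at most two. Cauchy–Schwarz gives $2q_{ij}\ge e^{-1}K_{ij}^2/(4\lceil R\rceil)$, and $32e<90$. ∎

### 2.2 Tightness of the union bound over swaps

**Theorem 1.** *For every $n\ge2$ and all $P_1,\dots,P_n$:*

(a) $\displaystyle 1-S\ge\frac{\lambda}{\lambda+8\sqrt\lambda+5}.$

(b) *If $\rho<1$, then*
$$1-S\le\frac\lambda{1-\rho}\qquad\text{and}\qquad|S-e^{-\lambda}|\le\frac{6\rho\lambda}{1-\rho}.$$

*Proof.* Replacing $P_j$ by $P_j\otimes N(\epsilon j,1)$ removes ties. As $\epsilon\to0$, the values of $S,\lambda,\rho$ converge to the original ones. So we may assume that ties have probability zero.

Let $A_{ij}=\{G_{ij}+G_{ji}>0\}$ and $N=\sum_{i<j}\mathbf 1_{A_{ij}}$. Disjoint swaps are independent, so
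$$\operatorname{Var}N\le\lambda+b_2,\qquad b_2=\sum_{i,j,k\text{ distinct}}\mathbb P(A_{ij}\cap A_{ik}).$$

(a) We have $\mathbf 1\{x>0\}\le\min(1,e^x)$. By (3),
$$\sum_{j\ne i}\mathbb P(A_{ij}\mid Y_i)\le f_i(Y_i),\qquad f_i=\mathbb E_\tau\Big[\frac1{\phi_i^\tau}\sum_jK(\tau)_{ji}\,\phi_j^\tau\Big].$$
Given $Y_i$, the events $A_{ij}$ are independent over $j$. Hence $b_2\le\sum_i\mathbb Ef_i(Y_i)^2$.

Because $|\phi_i^t|^2=p_i$, the squared $L^2(P_i)$ norm of the bracket at $\tau=t$ is at most
$$\int\Big|\sum_jK(t)_{ji}\phi_j^t\Big|^2\le(1+\|K(t)\|)\sum_j|K(t)_{ji}|^2.$$
Put $\lambda_i=\sum_{j\ne i}q_{ij}$. Apply Minkowski's inequality and then Cauchy–Schwarz in $\tau$. Lemma 1(a) gives $\mathbb E\|K(\tau)\|\le2\sqrt\lambda$, so
$$\mathbb Ef_i(Y_i)^2\le\mathbb E\big[1+\|K(\tau)\|\big]\cdot\mathbb E\sum_j|K(\tau)_{ji}|^2\le2\lambda_i(1+2\sqrt\lambda). \tag{4}$$
Summing over $i$ yields $\operatorname{Var}N\le5\lambda+8\lambda^{3/2}$. Now use $1-S\ge\mathbb P(N>0)\ge\lambda^2/\mathbb EN^2$.

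(b) The first bound is the union bound with Lemma 1(b).

On $A_{ij}\cap A_{ik}$, the true likelihood is smaller than both swapped likelihoods. Therefore
$$\mathbb P(A_{ij}\cap A_{ik})\le\int\min\big(p_j\otimes p_i\otimes p_k,\ p_k\otimes p_j\otimes p_i\big).$$
The right side equals $\mathbb E\min(1,e^{G(\gamma)})$ for $\gamma=(i\,j\,k)$. So
$$b_2\le\mathbb E\operatorname{tr}K(\tau)^3\le4\rho\lambda. \tag{5}$$
Apply Fact 1, with two swaps being neighbors when they intersect. Here $b_1\le2\lambda\max_i\lambda_i\le\lambda\rho^2$, so $|\mathbb P(N=0)-e^{-\lambda}|\le5\rho\lambda$. By Lemma 1(b), longer cycles contribute at most $\rho\lambda/(1-\rho)$. ∎

We will use four consequences:
$$1-S\le4\Omega,\qquad S\le\frac8{\sqrt\lambda},\qquad\lambda\ge\frac{\Omega-1}{90\log(en)},\qquad 2\lambda_i\le1+2\sqrt\lambda. \tag{6}$$
The first is trivial for $\Omega\ge1/4$, and otherwise follows from Theorem 1(b). The second follows from Theorem 1(a). The third is Lemma 1(c), summed over pairs with $K_{ij}\ge1/n$. The fourth follows from (4) and $\mathbb Ef_i(Y_i)=2\lambda_i$.

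### 2.3 The message passing algorithm

Let $E_{ij}=-\log p_j(Y_i)$. Starting from $b^0=0$, run the min-sum updates considered by Zhang and Li:
$$a^t_{ij}=\min_{k\ne j}(E_{ik}-b^{t-1}_{ik}),\qquad b^t_{ij}=\min_{l\ne i}(E_{lj}-a^t_{lj}).$$
After $T$ rounds, output $\hat\pi(i)=\arg\min_j(E_{ij}-b^T_{ij})$. Each round takes $O(n^2)$ operations.

**Proposition 1.** *If the densities are positive and $\Omega\le1/64$, then*
$$\mathbb P(\hat\pi\ne\pi^\natural)\le2\sqrt\Omega+n\,\Omega^{T/2}.$$

*Proof.* We use the walk decomposition of Bayati, Shah and Sharma (2008). For $j\ne i$, the updates give
$$b^t_{ij}\le\max_{k\ne j}(G_{jk}+b^{t-1}_{jk}),\qquad -b^t_{ii}\le\max_{l\ne i}(G_{li}-b^{t-1}_{ll}).$$
An error requires $-b^T_{ii}+G_{ij}+b^T_{ij}\ge0$ for some $j\neq i$. It therefore requires a walk of $2T+1$ edges with nonnegative gain.

Let $z=\Omega^{-1/4}$, so that $z\sqrt{2\Omega}\le1/2$, and add $2\log z$ to the gain of every edge. The walk splits into cycles and one simple path. So either some cycle has nonnegative modified gain, or some simple path has modified gain at least $2(2T+1)\log z$.

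Apply Markov's inequality to the exponential of half the modified gain. The two events have probabilities at most
$$\sum_{k\ge2}\frac{z^k\operatorname{tr}K^k}k\le2z^2\Omega\qquad\text{and}\qquad z^{-2T-1}\sum_{k\ge1}n(z\rho)^k\le nz^{-2T}.\qquad∎$$

## 3 Analysis of the Phase Transition Points

### 3.1 The phase transition threshold for the oracle case

Fix any design with $n\ge3$ and distinct $\theta_i$. (If two coincide, then $S\le1/2$.) Let the noise rows have a log-concave density $f$ on $\mathbb R^m$, and put
$$k(v)=\int\sqrt{f(z)f(z-v)}\,dz,\qquad \Omega(\sigma)=\sum_{i<j}k\Big(\frac{\theta_i-\theta_j}\sigma\Big)^2.$$
For standard Gaussian noise, $k(v)=e^{-\|v\|^2/8}$.

**Theorem 2.** *There is a unique $\sigma_*$ with $\Omega(\sigma_*)=1$. Let $\kappa$ be the value of $\max_{i\ne j}K_{ij}$ at $\sigma_*$. For every $\epsilon\in(0,1)$:*

(a) *If $\sigma\le\sigma_*/(1+\epsilon)$, then $S\ge1-4\kappa^{2\epsilon}$.*

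(b) *If $\sigma\ge\sigma_*/(1-\epsilon)$, then $S\le76\,\epsilon^{-1/2}\kappa^{\epsilon/2}$.*

*Call $s_n$ a sharp threshold for a sequence of instances if $S(cs_n)\to1$ for every $c<1$ and $S(cs_n)\to0$ for every $c>1$. A sharp threshold exists if and only if $\kappa\to0$, and then $\sigma_*$ is one.*

*Proof.* The function $k$ is continuous, with $k(0)=1$ and $k(v)<1$ for $v\ne0$. It is log-concave by Fact 2. Hence
$$k(sv)\le k(v)^s\quad(s\ge1),\qquad k(sv)\ge k(v)^s\quad(0<s\le1). \tag{7}$$
So $\Omega$ increases continuously from $0$ to $\binom n2$, strictly wherever it is positive. This gives $\sigma_*$. Write $K^*$ for the matrix $K$ at $\sigma_*$.

(a) By (7), $\Omega(\sigma)\le\sum_{i<j}(K^*_{ij})^{2+2\epsilon}\le\kappa^{2\epsilon}$. Apply (6).

(b) For $x\in(0,1]$ we have $\epsilon\log(e/x)\le x^{-\epsilon}$. Lemma 1(c) and (7) give
$$q_{ij}\ge\frac\epsilon{90}K_{ij}^{2+\epsilon}\ge\frac\epsilon{90}(K^*_{ij})^{2-\epsilon}.$$
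Summing over pairs,
$$\lambda\ge\epsilon\kappa^{-\epsilon}/90. \tag{8}$$
Apply (6) again.

It remains to show that a sharp threshold $s_n$ forces $\kappa\to0$. Let $\kappa(\sigma)$ be the largest entry of $K$ at noise level $\sigma$. Choose $c_n\downarrow1$ so slowly that $S(s_n/c_n)\to1$ and $S(c_ns_n)\to0$. Theorem 1(a) and Lemma 1(c) give $\kappa(s_n/c_n)\to0$.

Cauchy–Schwarz for translates of $\sqrt f$, together with (7), gives
$$k((1+\epsilon)v)\ge k(v)-\sqrt{2-2k(v)^\epsilon}.$$
It follows that $\kappa(\sigma_n)\to0$ whenever $\sigma_n\le(1+o(1))s_n$.

By (6), eventually $\Omega(c_ns_n)\ge1/5$. Then (7) gives, for each fixed $\epsilon$,
$$\Omega\big(c_ns_n/(1-\epsilon)\big)\ge\kappa(c_ns_n)^{-2\epsilon}/5\to\infty.$$
So $\sigma_*\le(1+o(1))s_n$, and hence $\kappa\to0$. ∎

In case (a), with $\epsilon$ fixed and $\kappa\to0$, Proposition 1 shows that $\lceil2\log n/(\epsilon\log(1/\kappa))\rceil$ rounds of message passing suffice. This number is bounded when $\kappa\le n^{-c}$.

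For random designs one may simply average the formula, with no moment or regularity assumption.

**Corollary 1.** *Let the rows of $X$ be i.i.d. with any law, and let the noise have any density. If $\mathbb E\Omega\to0$, then $\mathbb ES\to1$. If $\mathbb E\lambda\to\infty$, and in particular if $\mathbb E\Omega/\log n\to\infty$, then $\mathbb ES\to0$.*

*Proof.* By (6), it suffices to show that $\lambda$ concentrates when its mean diverges. By Lemma 1(a), $2q_{ij}=w(X_i,X_j)$ for a positive semidefinite kernel $w$ with $0\le w\le1$ and $w(x,x)=1$. Put $\bar w=\mathbb Ew(X_1,X_2)$. Cauchy–Schwarz for this kernel gives $\mathbb Ew(x,X_2)\le\sqrt{\bar w}$ for every $x$. Thus
$$\operatorname{Var}(2\lambda)\le n^2\bar w+n^3\bar w^{3/2}=O\big(\mathbb E\lambda+(\mathbb E\lambda)^{3/2}\big).\qquad∎$$

**Example 1.** Take Gaussian noise, $B^\natural\propto I_m$, and $m\sim a\log n$ with $a>2/\log2$. Gaussian design entries give the known threshold $\mathsf{snr}=e^{4/a}-1$. Random signs give $\mathsf{snr}=-\log(2e^{-2/a}-1)$. So at this dimension the threshold depends on more than the first two moments of the design.

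### 3.2 The success probability inside the transition

From now on the noise is standard Gaussian. Write $K_\sigma$ for $K$ at noise level $\sigma$.

The matrix $K$ has entries $\mathbb Ee^{G_{ij}/2}$. Thus $\rho$ is the growth rate of the expected total weight $e^{G/2}$ in a BRW whose particles remember their current row. The condition $\rho=1$ takes the place of the scalar criterion of Zhang and Li.

**Theorem 3.** *Consider any sequence of fixed instances such that, for some fixed $\delta>0$,*
$$\max_i\sum_jK_{ij}^2\le\exp\big(-(\log n)^{1/2+\delta}\big). \tag{9}$$

(a) *If $\limsup\rho<1$, then*
$$S=\exp\Big(\frac1\pi\int_0^{\pi/2}\log\det(I-K_{\sigma\cos\varphi})\,d\varphi\Big)+o(1).$$

(b) *If $\liminf\rho>1$, then $S\to0$.*

Condition (9) says that no row carries much of the sum in (2). If the rows share that sum equally, the left side is $2/n$ at $\sigma_*$.

The proof, in Appendix A, is a Poisson approximation for all cycles of length up to order $(\log\log n)^2$. The difficulty is that one atypical observation could complete many cycles at once. The Gram structure bounds the second moment of this effect, and Ehrhard's inequality converts that bound into the required truncation.

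### 3.3 An illustrating example

Let $X$ be standard Gaussian, $B^\natural\propto I_m$, and $s=\mathsf{snr}$. Let $t_m$ be a Student variable with $m$ degrees of freedom, and put
$$\bar\lambda=\binom n2\,\mathbb P(t_m>\sqrt{ms}),\qquad\bar\rho=n\Big(\frac2{1+\sqrt{1+s}}\Big)^m,\qquad m_0=\frac{2(\log n)^2}{\log\log n}.$$

**Corollary 2.**

(a) *If $\limsup m/m_0<1$, then $\mathbb ES=e^{-\bar\lambda}+o(1)$ for every sequence of values of $\mathsf{snr}$.*

(b) *Suppose $\liminf m/m_0>1$. Then $\mathbb ES\to1$ if $\limsup\bar\rho<1$, and $\mathbb ES\to0$ if $\liminf\bar\rho>1$. Moreover, $\bar\lambda\to0$ whenever $\bar\rho$ is bounded.*

The proof is in Appendix B. In case (b), recovery breaks down before any improving swap appears, at
$$\mathsf{snr}=(2n^{1/m}-1)^2-1+o(1/m).$$
For $m\asymp\log n$, the same expression marks the limit of the first-moment analysis of Kunisky and Niles-Weed (2022). The prediction $4\log n/(m-2\log n)$ of Zhang and Li agrees with it up to $o(1/m)$ when $m\gg(\log n)^2$. Their formula and their mechanism are therefore correct in their regime $m\asymp n$.

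For $n=500$ and small $m$, solving $e^{-\bar\lambda}=0.95$ accounts for the discrepancy in their Table 1:

| $m$ | 20 | 30 | 40 |
|---|---|---|---|
| Their prediction | 3.283 | 1.415 | 0.902 |
| Their simulation | $2.529\pm0.079$ | $1.290\pm0.054$ | $0.872\pm0.034$ |
| $e^{-\bar\lambda}=0.95$ | 2.47 | 1.28 | 0.85 |

## 4 Extension to the Non-Oracle Case

Now $B^\natural$ is unknown, and $\Pi^\natural$ moves at most $h$ rows. Let the columns of $U$ be an orthonormal basis of the column space of $X$, and let $u_i$ be the rows of $U$. We measure leverage by a number $\eta$ such that
$$\Big\|\sum_{i\in J}u_iu_i^\top\Big\|\le\eta\ \ \text{for all }|J|\le2h,\qquad m\sigma_*^2\|u_i-u_j\|^2\le\eta\|\theta_i-\theta_j\|^2\ \ \text{for all }i,j. \tag{10}$$

Let $\mathcal D_h$ be the set of doubly stochastic matrices with trace at least $n-h$. Starting from $Q_0=I$, solve the linear programs
$$Q_{t+1}\in\arg\max_{Q\in\mathcal D_h}\langle Q,\ YY^\top Q_tUU^\top\rangle.$$
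The first step is the estimator of Zhang and Li (2020), with a whitened design and a trace constraint. Let $d_{\max}/d_{\min}$ be the ratio of the largest to the smallest distance between the $\theta_i$.

**Theorem 4.** *Let $\epsilon\in(0,1)$.*

(a) *Suppose $\sigma\le(1-\epsilon)\sigma_*$ and (10) holds with $\eta\le(\epsilon/64)^2$. With probability at least $1-24\kappa^\epsilon$, rounding the entries of $Q_T$ gives $\Pi^\natural$ for all $T\ge\log(nd_{\max}/d_{\min})$.*

(b) *Suppose $\sigma\ge\sigma_*/(1-\epsilon)$ with $\epsilon$ fixed, $\kappa\to0$, and $\log(n/h)=o(\log(1/\kappa))$. Then every estimator, even one given $B^\natural$, has worst-case success probability $o(1)$ over permutations moving at most $h$ rows.*

### 4.1 Proof outline

Below $\sigma_*$, the oracle objective prefers the truth by a margin proportional to the total squared displacement. Condition (10) makes the error from estimating $B^\natural$ a small fraction of that margin. Each linear program therefore contracts the displacement. For the converse, we shuffle a random subset of the rows and apply Theorem 1 to that subset. Appendix C gives the details.

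### 4.2 An illustrating example

If $XB^\natural$ has rank $p$, the second condition in (10) holds once its $p$-th singular value is at least $\sigma_*\sqrt{m/\eta}$. For the model of Section 3.3, take $\log n\ll m\ll\sqrt{n\log n}$ and $h=\lfloor n/\log n\rfloor$. Standard Gaussian concentration gives $\eta=o(1)$ and $\kappa=n^{-1+o(1)}$ with high probability, so both parts of Theorem 4 apply.

## 5 Conclusion

For log-concave noise, the oracle phase transition of every design is located by a single sum over pairs. For Gaussian noise, its finer structure is a competition between short cycles and a branching random walk.

Two limitations remain. Theorem 3 requires (9) and does not describe the case $\rho\to1$. Theorem 4 requires small leverage, so it does not cover the non-oracle problem with $p$ and $m$ both proportional to $n$.

## References

- R. Arratia, L. Goldstein, L. Gordon (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.
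- M. Bayati, D. Shah, M. Sharma (2008). Max-product for maximum weight matching: convergence, correctness, and LP duality. *IEEE Trans. Inf. Theory* 54.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.
- O. Collier, A. Dalalyan (2016). Minimax rates in permutation estimation for feature matching. *JMLR* 17.
- J. Craig (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *MILCOM*.
- D. Cullina, P. Mittal, N. Kiyavash (2018). Fundamental limits of database alignment. *ISIT*.
- O. Dai, D. Cullina, N. Kiyavash (2019). Database alignment with Gaussian features. *AISTATS*.
- J. Ding, Y. Wu, J. Xu, D. Yang (2021). The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383.
- A. Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- D. Kunisky, J. Niles-Weed (2022). Strong recovery of geometric planted matchings. *SODA*.
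- L. Lufkin, Y. Wu, J. Xu (2024). Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.
- G. Paouris, P. Valettas (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- C. Rasmussen, C. Williams (2006). *Gaussian Processes for Machine Learning*. MIT Press.
- L. Schwengber, R. Oliveira (2024). Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.
- G. Semerjian, G. Sicuro, L. Zdeborová (2020). Recovery thresholds in the sparse planted matching problem. arXiv:2005.11274.
- S. Shahi, D. Tuninetti, N. Devroye (2018). On identifying a massive number of distributions. *ISIT*.
- H. Wang, Y. Wu, J. Xu, I. Yolou (2022). Random graph matching in geometric models: the case of complete graphs. *COLT*.
- T. Wee, K. Yang, Z. Fan, C. Mao (2026). Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.
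- H. Zhang, P. Li (2020). Optimal estimator for unlabeled linear regression. *ICML*.
- H. Zhang, P. Li (2023). The phase transition phenomenon of shuffled regression. arXiv:2310.20438.

## Appendix A: Analysis Inside the Transition

### A.1 A supporting lemma

**Lemma 2.** *Let $F$ be a positive function of a standard Gaussian vector, with $\log F$ convex and $\|F\|_2=(\mathbb EF^2)^{1/2}<\infty$. For all $\ell,z>0$,*
$$\mathbb E\big[F;\,F>e^\ell\|F\|_2\big]\le z\,e^{-\ell^2/(2z^2)}\,\mathbb EF+e^{-z^2/4}\|F\|_2.$$

*Proof.* By Fact 3, we may take $F=e^{g(Z)}$, where $Z\sim N(0,1)$ and $g$ is convex and nondecreasing. Fix $x$ with $e^{g(x)}>e^\ell\|F\|_2$, and let $b\ge0$ be a subgradient of $g$ at $x$. Bounding $g$ below by its tangent gives
$$\mathbb EF\ge e^{g(x)-bx+b^2/2},\qquad\|F\|_2\ge e^{g(x)-bx+b^2}.$$
The second inequality gives $b(x-b)>\ell$. Hence $0<b<x$ and $x-b>\ell/x$. The first then gives
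$$e^{g(x)-x^2/2}\le e^{-(x-b)^2/2}\,\mathbb EF\le e^{-\ell^2/(2x^2)}\,\mathbb EF.$$
Integrate over such $x\in(0,z]$, and use Cauchy–Schwarz on $\{Z>z\}$. ∎

### A.2 Proof of Theorem 3

Put $d_{ij}=\|\theta_i-\theta_j\|/\sigma$. Then $G_{ij}\sim N(-d_{ij}^2/2,d_{ij}^2)$, and so $K(t)_{ij}=K_{ij}^{1+4t^2}$. Define
$$\Lambda_L=\sum_{k=2}^L\frac1{2k}\mathbb E\operatorname{tr}K(\tau)^k\ \ge\lambda.$$
If $\rho<1$, then $\Lambda_\infty=-\frac12\mathbb E\log\det(I-K(\tau))$. The substitution $2\tau=\tan\varphi$ shows that the formula in (a) equals $e^{-\Lambda_\infty}$.

We argue along subsequences. If $\lambda\to\infty$, both claims follow from (6). So assume that $\lambda$ is bounded. Then $\|K\|_F^2=O(\log n)$ by (6). Set
$$L=2\lceil(\log\log n)^2\rceil,\quad R=(\log n)^{1/2+\delta},\quad H=(\log n)^{1/2+\delta/2},\quad\zeta=e^{-R/5},\quad\Psi=\sum_{s=1}^LK^s.$$
Let $M$ denote any quantity bounded by $\exp(O((\log\log n)^3))$. By (9) and the zero diagonal of $K$,
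$$\|\Psi\|_F\le M,\qquad\operatorname{tr}\Psi\le M,\qquad\Psi_{aa}\le Me^{-R},\qquad\sum_j\Psi_{jb}^2\le Me^{-R}. \tag{11}$$

**Step I: the effect of one observation.** For indices $a,b$, possibly equal, let
$$F_{ab}=\sum_{j\ne a}e^{G_{aj}/2}\,\Psi_{jb}.$$
This is a log-convex function of $W_a$, with mean $(K\Psi)_{ab}$. Since $\mathbb Ee^{(G_{aj}+G_{ak})/2}=(I+K)_{jk}$, (11) gives $\|F_{ab}\|_2\le e^{-2R/5}$ for large $n$. Lemma 2, with $\ell=R/5$ and $z^2=20\log n$, gives
$$\mathbb E[F_{ab};F_{ab}>\zeta]\le Me^{-(\log n)^{2\delta}/1000}(K\Psi)_{ab}+n^{-5}. \tag{12}$$

**Step II: truncation.** Let $|\gamma|\le L$, and write $a^+$ for the successor of $a$ on $\gamma$. Let $A_\gamma$ be the event that $G(\gamma)>0$ and that, for all $a,b\in\gamma$:

1. $G_{aa^+}\ge-H$;
2. $F_{ab}\le\zeta$ if $b\ne a^+$;
3. $G_{ab}<-H$ if $b\notin\{a,a^+\}$.

This event depends only on $(Y_a)_{a\in\gamma}$. We claim that
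$$\sum_{|\gamma|\le L}\big(q(\gamma)-\mathbb P(A_\gamma)\big)=o(1). \tag{13}$$
Bound $\mathbf 1\{G(\gamma)>0\}$ by $e^{G(\gamma)/2}$. Mark a pair $(a,b)$ at which a condition fails, integrate out all observations except $Y_a$, and sum over the other vertices of the cycle.

Under the tilt $e^{G_{ab}/2}/K_{ab}$, the gain $G_{ab}$ is $N(0,d_{ab}^2)$. Separating the case $d_{ab}^2>40\log n$, failures of condition 1 contribute at most
$$\sum_{a\ne b}\Psi_{ba}K_{ab}\,e^{-H^2/(2d_{ab}^2)}\le\sum_{a\ne b}\Psi_{ba}\big(K_{ab}\,e^{-(\log n)^\delta/80}+n^{-5}\big)=o(1).$$

If $b\ne a^+$, the sum over the part of the cycle from $a$ to $b$ is at most $F_{ab}$. By (11) and (12), failures of condition 2 therefore contribute at most
$$\sum_{a,b}(I+\Psi)_{ba}\,\mathbb E[F_{ab};F_{ab}>\zeta]=o(1).$$

When condition 2 holds, failures of condition 3 contribute at most
$$\zeta\sum_{a\ne b}\Psi_{ba}\,\mathbb P(G_{ab}\ge-H)\le\zeta e^{H/2}\operatorname{tr}(\Psi K)=o(1).$$
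This proves (13).

**Step III: overlapping cycles.** Apply Fact 1 to the events $A_\gamma$, with two cycles being neighbors when they share a vertex. By (11),
$$b_1\le\operatorname{tr}\Psi\cdot L\max_a\Psi_{aa}=o(1).$$

Suppose that $\gamma'\ne\gamma$ meets $\gamma$, and that $A_\gamma$ and $A_{\gamma'}$ both hold. Cut $\gamma'$ at its visits to $\gamma$, and consider a piece from $a$ to $b$. Here $a^+$ still denotes the successor on $\gamma$.

- If the piece is a single edge, then $b=a^+$. This follows from condition 1 for $\gamma'$ and condition 3 for $\gamma$.
- If the piece has interior vertices, then $b\ne a^+$. This follows from condition 1 for $\gamma$ and condition 3 for $\gamma'$.

Call a piece of the second kind an *excursion*. There is at least one, since $\gamma'\ne\gamma$.

Condition on $(Y_a)_{a\in\gamma}$, with $A_\gamma$ holding. There are at most $(L+1)^L\le M$ possible lists of visits, and the list determines which pieces are excursions. By condition 1,
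$$\mathbf 1_{A_{\gamma'}}\le e^{HL/2}\prod_ee^{G_e/2},$$
where the product runs over the edges of the excursions. Their interior vertices are distinct and lie outside $\gamma$. Taking expectations and summing over those vertices gives a factor of at most $F_{ab}\le\zeta$ for each excursion. Hence $b_2\le Me^{HL/2}\zeta=o(1)$.

Closed walks with a repeated vertex contribute at most $L^2\sum_a\Psi_{aa}^2=o(1)$ to $\Lambda_L$. So Lemma 1(a), (13) and Fact 1 give
$$\mathbb P\big(G(\gamma)<0\text{ for all }|\gamma|\le L\big)=e^{-\Lambda_L}+o(1). \tag{14}$$

**Step IV: long cycles.** Suppose $\limsup\rho<1$. By Lemma 1(b), both $\Lambda_\infty-\Lambda_L$ and the probability of a longer positive cycle are $O(\rho^{L-1})$. This proves (a).

Suppose $\liminf\rho>1$. For $|t|\le1/\log n$ we have $K(t)_{ij}\ge e^{-20/\log n}K_{ij}-n^{-5}$. Testing against a nonnegative top eigenvector of $K$ gives $\|K(t)\|\ge1+c$ for a fixed $c>0$. Since $L$ is even,
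$$\Lambda_L\ge\frac{(1+c)^L}{2L}\,\mathbb P\big(|\tau|\le1/\log n\big)\to\infty.$$
Now (14) proves (b). ∎

## Appendix B: Analysis of the Isotropic Example

We prove Corollary 2, again along subsequences. A swap improves the likelihood exactly when a standard normal variable exceeds an independent $\sqrt s\,\chi_m$. So $\mathbb E\lambda=\bar\lambda$.

Let $\mathcal T_t$ be the operator on $L^2(N(0,I_m))$ with kernel $\exp(-s(1+4t^2)\|x-y\|^2/8)$. Put $\beta=(\sqrt{1+s}-1)/(\sqrt{1+s}+1)$. By Fact 4, $\mathcal T_t$ is positive semidefinite, and
$$n\|\mathcal T_t\|\le n\|\mathcal T_0\|=\bar\rho=n(1-\beta)^m,\qquad n^k\operatorname{tr}\mathcal T_0^k=\bar\rho^{\,k}(1-\beta^k)^{-m}.$$

Suppose that $\bar\lambda$ is bounded and $\bar\rho$ is bounded away from zero. Then (6) gives $\bar\rho^2(1-\beta^2)^{-m}=O(\log n)$. Thus $-m\log(1-\beta)\sim\log n$, while $-m\log(1-\beta^2)=O(\log\log n)$. It follows that
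$$\beta\to0,\qquad s\sim4\beta,\qquad m\beta\sim\log n,\qquad m\beta^2=O(\log\log n),\qquad m\beta^3\to0. \tag{15}$$

**Step I: if $\limsup\bar\rho<1$, then $\mathbb ES=e^{-\bar\lambda}+o(1)$.** By Corollary 1, we may assume that $\bar\lambda$ is bounded. Put $\Delta=n^3\,\mathbb E\operatorname{tr}\mathcal T_\tau^3$.

Averaging Lemma 1(a) over $X$, the expected number of positive cycles of length at least three is at most $\Delta/(1-\bar\rho)$. Apply Fact 1 to the swaps under the joint law of $(X,W)$. Here $b_1=O(1/n)$, and $b_2\le\Delta$ by (5). It remains to show that $\Delta\to0$.

We have $\Delta=O(\bar\rho\bar\lambda)$, which settles the case $\bar\rho\to0$. Otherwise (15) applies, and $n^3\operatorname{tr}\mathcal T_t^3\le n^3\operatorname{tr}\mathcal T_0^3=O(1)$. For each fixed $t\ne0$,
$$n^3\operatorname{tr}\mathcal T_t^3\le n\|\mathcal T_t\|\cdot O(\log n)=n^{-4t^2+o(1)}.$$
Bounded convergence gives $\Delta\to0$.

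**Step II: if $\liminf\bar\rho>1$, then $\mathbb ES\to0$.** Again we may assume that $\bar\lambda$ is bounded, so (15) holds and $m\gg\log n$. By chi-square concentration, with high probability all $d_{ij}^2=(8+o(1))\log n$. The left side of (9) is then $n^{-1+o(1)}$.

Let $\psi$ be the top eigenfunction of $\mathcal T_0$, normalized in $L^2$. With $a$ as in Fact 4, Gaussian integration and (15) give
$$\mathbb E\psi(X_1)^4=(1+4a)^m(1+8a)^{-m/2}\le(\log n)^{O(1)},$$
$$\mathbb E(nK_{12})^4=n^4(1+2s)^{-m/2}\le(\log n)^{O(1)}.$$
Chebyshev's inequality now gives, in probability,
$$\frac1n\sum_i\psi(X_i)^2\to1,\qquad\frac1{n\bar\rho}\sum_{i\ne j}\psi(X_i)K_{ij}\psi(X_j)\to1.$$
So $\rho\ge(1-o(1))\bar\rho$ with high probability. Apply Theorem 3(b) conditionally on $X$.

**Step III: which mechanism comes first.** Fix $\bar\rho$ at a positive constant. If $\beta$ is bounded away from zero, then $\mathbb E\Omega\ge n^c$ for some $c>0$, and $\bar\lambda\to\infty$.

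If $\beta\to0$, then $ms\sim4m\beta\sim4\log n$. Lemma 1(a) gives
$$\bar\lambda\asymp(1-\beta^2)^{-m}\,\mathbb E\Big(1+\frac{4s\tau^2}{1+s}\Big)^{-m/2}\asymp\frac{\exp\big((1+o(1))(\log n)^2/m\big)}{\sqrt{\log n}}.$$
So at any fixed $\bar\rho$, we have $\bar\lambda\to\infty$ in case (a) and $\bar\lambda\to0$ in case (b).

Both $\bar\lambda$ and $\bar\rho$ decrease in $s$. For (a), use Step I when $\bar\rho\le1/2$ and Corollary 1 otherwise. For (b), use Steps I and II. ∎

## Appendix C: Analysis of the Non-Oracle Case

### C.1 Proof of Theorem 4(a)

Rescale so that $\sigma=1$. Relabel the noise so that $Y=\Pi^\natural Z$, where $Z=\Theta+W$ and $\Theta=XB^\natural$. The matrix $P_t=Q_t^\top\Pi^\natural$ is doubly stochastic, with trace at least $n-2h$.

Let $\mathcal A$ be the polytope of nonnegative matrices with zero diagonal, row and column sums at most one, and total sum at most $2h$. By the integrality of network flows, its vertices are partial matchings. The off-diagonal part $A_t$ of $P_t$ lies in $\mathcal A$. For $A\in\mathcal A$, define the linear maps
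$$D=\sum A_{ij}\|\theta_i-\theta_j\|^2,\qquad\mu=m\sum A_{ij}\langle u_j,u_i-u_j\rangle,$$
$$E_1=\sum A_{ij}\,u_i(\theta_j-\theta_i)^\top,\qquad E_2=\sum A_{ij}(u_i-u_j)W_j^\top,\qquad E=E_1+E_2.$$
If $A$ is the off-diagonal part of a doubly stochastic $P$, then
$$E=U^\top(P-I)Z,\qquad\langle\Theta,(P-I)\Theta\rangle=-\frac D2,\qquad\mu=-\frac m2\sum A_{ij}\|u_i-u_j\|^2\le0.$$

**Step I: the oracle margin.** The noise level $1/(1-\epsilon/2)$ is at most $\sigma_*/(1+\epsilon/2)$. By Theorem 2(a), with probability at least $1-4\kappa^\epsilon$, the oracle succeeds on $\Theta+W/(1-\epsilon/2)$. On that event, linearity gives, for every doubly stochastic $P$,
$$\langle\Theta,(P-I)Z\rangle\le-\epsilon D/4. \tag{16}$$

**Step II: the estimation error.** Fix a nonzero vertex of $\mathcal A$. By (10), $\|E_1\|_F^2\le\eta D$. Also $E_2=V^\top W$ for a deterministic $V$ with $\|V\|\le2\sqrt\eta$ and $m\|V\|_F^2\le\eta D$. The quadratic form $\langle U^\top W,E_2\rangle$ has mean $\mu$.

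By Fact 5, each of the following fails with probability at most $e^{-D}$:
$$\|E_2\|_F\le4\sqrt{\eta D},\qquad\langle U^\top W,E_1\rangle\le\sqrt{2\eta}\,D,\qquad\langle U^\top W,E_2\rangle-\mu\le6\sqrt\eta\,D.$$
Since $\Omega\le\kappa^{2\epsilon}\le1$, the total failure probability over all vertices is at most
$$3\Big(\prod_{i\ne j}\big(1+e^{-\|\theta_i-\theta_j\|^2}\big)-1\Big)\le3(e^{2\Omega}-1)\le20\kappa^{2\epsilon}.$$
Outside this event, every vertex satisfies
$$\|E\|_F^2\le25\eta D,\qquad\langle U^\top W,E\rangle\le\mu+8\sqrt\eta\,D. \tag{17}$$
By convexity, (17) then holds on all of $\mathcal A$.

**Step III: contraction.** Since $\Pi^\natural\in\mathcal D_h$, the optimality of $Q_{t+1}$ gives
$$\big\langle U^\top\Theta+U^\top W+E(A_t),\ E(A_{t+1})\big\rangle\ge0.$$
Write $D_t=D(A_t)$. Using $UU^\top\Theta=\Theta$, (16) and (17), we get
$$(\epsilon/4-8\sqrt\eta)\,D_{t+1}\le25\eta\sqrt{D_tD_{t+1}}.$$
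For $\eta\le(\epsilon/64)^2$, this implies $D_{t+1}\le D_t/400$.

Since $D_0\le nd_{\max}^2$, the stated number of iterations gives $D_T<d_{\min}^2/2$. The off-diagonal mass of $P_T$ is then below $1/2$, so $Q_T$ rounds to $\Pi^\natural$. ∎

### C.2 Proof of Theorem 4(b)

Put each row in a set $J$ independently with probability $\alpha=h/(2n)$. Since $\kappa\ge1/n$, we have $h\to\infty$, so $|J|\le h$ with high probability. Permute $J$ uniformly, and reveal both $J$ and $B^\natural$ to the estimator.

By (6), the conditional success probability is at most $8/\sqrt{\lambda_J}$, where $\lambda_J$ is the sum of $q_{ij}$ over pairs in $J$. By (8), $\mathbb E\lambda_J=\alpha^2\lambda\to\infty$. The last bound in (6) gives
$$\operatorname{Var}\lambda_J\le\alpha^2\lambda+\alpha^3\sum_i\lambda_i^2\le\alpha^2\lambda+\alpha^3\lambda(1+2\sqrt\lambda)=o\big((\alpha^2\lambda)^2\big).$$
So $\lambda_J\to\infty$ in probability, and the average success probability tends to zero. ∎

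## Appendix D: Useful Facts

**Fact 1** (Arratia, Goldstein and Gordon, 1989). Suppose each event $A_\alpha$ in a finite family is independent of the collection of events outside a neighborhood $N_\alpha\ni\alpha$. Then
$$\Big|\mathbb P(\text{no }A_\alpha\text{ occurs})-e^{-\sum_\alpha\mathbb P(A_\alpha)}\Big|\le b_1+b_2,$$
where
$$b_1=\sum_\alpha\sum_{\alpha'\in N_\alpha}\mathbb P(A_\alpha)\mathbb P(A_{\alpha'}),\qquad b_2=\sum_\alpha\sum_{\alpha'\in N_\alpha\setminus\{\alpha\}}\mathbb P(A_\alpha\cap A_{\alpha'}).$$

**Fact 2** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function.

**Fact 3** (Ehrhard, 1983; used in this form by Paouris and Valettas, 2018). Let $F_0$ be convex, let $\xi$ be a standard Gaussian vector, and let $\Phi$ be the normal distribution function. Then $u\mapsto\Phi^{-1}(\mathbb P(F_0(\xi)\le u))$ is concave. Consequently, $F_0(\xi)$ has the law of a convex nondecreasing function of one standard normal variable.

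**Fact 4** (Rasmussen and Williams, 2006, §4.3.1). On $L^2(N(0,I_m))$, the kernel $e^{-s\|x-y\|^2/8}$ has eigenvalues $(1-\beta)^m\beta^{k_1+\dots+k_m}$ over integers $k_j\ge0$, with $\beta$ as in Appendix B. Its top eigenfunction is proportional to $e^{-a\|x\|^2}$, where $a=(\sqrt{1+s}-1)/4$.

**Fact 5** (Boucheron, Lugosi and Massart, 2013, §2.4 and Theorem 5.6). Let $\xi$ be a standard Gaussian vector, let $F_0$ be $c$-Lipschitz, and let $A$ be a square matrix. For $x>0$, each of the following fails with probability at most $e^{-x}$:
$$F_0(\xi)\le\mathbb EF_0(\xi)+c\sqrt{2x},\qquad\xi^\top A\xi\le\operatorname{tr}A+2\|A\|_F\sqrt x+2\|A\|x.$$
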